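# How many active sets does a reduced scenario tree get wrong?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A crash-start for a two-stage stochastic linear program takes its first-stage decision from a reduced tree and then solves every scenario subproblem. We bound the proportion of scenarios that receive a wrong active set. We assume complete recourse and a bounded first-stage region, but nothing about the scenario distribution. If only the right-hand side is random, $k$ sampled scenarios leave an expected proportion $O(k^{-1/2})$, with a constant determined by the non-random data. If the $n$ first-stage costs carry Gaussian noise of relative size $\sigma\le1$, the bound is $O(\sigma^{-n}k^{-1/2})$, with a constant depending only on the dimensions. This order is optimal for rules based on sampling. As an application, a problem with $N$ equally likely right-hand sides can be solved exactly, with any fixed success probability below one, in a single randomly ordered sweep that stores $O(\sqrt N)$ scenarios.

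## 1 Introduction

Large stochastic programs can be crash-started from a small scenario tree [3]. In the scheme of Colombo and Grothey [4], the reduced tree supplies a first-stage decision, a sweep over the scenarios supplies the recourse decisions, and an interior point method then solves the complete problem. Those authors explain the behaviour of such schemes through active sets. They observe that the guess tends to be good for most scenarios, and that the exceptions can obstruct the solver. Their analysis uses the Wasserstein distance and does not count these exceptions.

In this paper we ask how many exceptions there are, and whether the final solve needs the other scenarios at all. Estimates of the objective gap, or of the distance to the solution, do not answer this, since an arbitrarily short move can change the active set of every scenario. Indeed, a tree that is optimal in the Wasserstein distance can get almost half of them wrong (Section 5).

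Assuming complete recourse and a bounded first-stage region, we prove the following.

- If only the right-hand side is random, a sample of $k$ scenarios misidentifies an expected proportion $O(k^{-1/2})$. This is uniform over all trees and all first-stage costs (Theorem 5).
- The constant in that bound involves a condition number of the fixed data, which cannot be dropped. It disappears when the first-stage cost is perturbed, even if all second-stage data are random. For fixed dimensions we find the exact order in $k$ and in the size of the perturbation (Theorems 6 and 9).
- With $N$ equally likely right-hand sides and the remaining data fixed, an exact optimum is found with probability $1-2\delta$ by solving each subproblem once, together with $O(\log N)$ linear programs on $O(\sqrt N/\delta^2)$ scenarios (Theorem 8).

For simple recourse, with a free first stage and a cost uniform on its admissible set, we also obtain a row-by-row bound whose constant is exactly $n$ (Theorem 7).

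Shapiro, Homem-de-Mello and Kim [13] estimate the sample size at which a sampled problem returns the exact solution. Their condition number depends on the distribution and can grow with $N$. Distribution-free results of our kind are classical for quantiles, which correspond to the newsvendor problem. They underlie the selection method of Floyd and Rivest [7] and the one-pass median algorithm of Munro and Paterson [10], which Theorem 8 extends to arbitrary fixed matrices. Portnoy and Koenker [11] use a subsample to aggregate most observations in quantile regression, with an analysis that rests on a statistical model. We take the idea of our algorithm from these three papers.

Exact methods for general two-stage problems include multidimensional search, which takes linear or nearly linear time in fixed dimension [6, 19], and adaptive partitioning [15]. These return to the scenarios repeatedly. We know of no earlier exact one-sweep method with sublinear storage for general fixed matrices, nor of a bound on wrong active sets that is free of condition numbers.

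Section 2 fixes the setting and Section 3 describes the one-sweep scheme. Section 4 contains the upper bounds, Section 5 the lower bounds, and Section 6 our conclusions.

## 2 Stochastic programming and active sets

A tree $\mathcal T$ consists of $N$ scenarios with probabilities $\pi_i$. The *complete problem* is

$$\min_{x\in X}\ c^\top x+F(x),\qquad F=\sum_i\pi_iQ_i,\qquad Q_i(x)=\min\{q_i^\top y: W_iy=h_i-T_ix,\ y\ge0\}.\tag{1}$$

Except in Section 4.3, $X=\{x\in\mathbb R^n:Bx\le h_0\}$ is a nonempty polytope with $\varphi$ nonempty faces. Equations are written as pairs of inequalities. All norms are Euclidean.

We assume complete recourse: $W_i$ has full row rank and $Q_i$ is finite everywhere. By duality, $Q_i$ is the maximum of the affine *pieces* $\lambda^\top(h_i-T_ix)$, where $\lambda$ runs over the vertices of $\{W_i^\top\lambda\le q_i\}$. Among pieces of equal slope we keep only the largest. We suppose that each $Q_i$ has at most $K\ge2$ pieces, with slopes of norm at most $L$. A piece is *active* where it equals $Q_i$.

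We speak of *fixed matrices* when only $h_i$ varies, as in the analysis of [4]. The slopes then form a common set $V$ with $|V|\le K$. We leave aside the trivial case $|V|=1$ and put

$$\mathcal A=\{v'-v: v,v'\in V,\ v\ne v'\}.$$

A scenario is *settled* on a set $Y$ if one of its pieces is active throughout $Y$. Let $m(Y)$ be the total probability of the unsettled scenarios.

A reduced tree $\mathcal T^R$ replaces $F$ in (1) by its own expected recourse function $F^R$. If $\hat x$ solves the reduced problem and $x^*$ the complete one, the *misidentified proportion* is

$$m(\hat x,x^*):=m(\{\hat x,x^*\}).$$

It counts the scenarios in which no optimal dual solution at $\hat x$ remains optimal at $x^*$. When the subproblems are primal and dual nondegenerate at both points, these are exactly the scenarios whose active sets differ. Our results do not assume nondegeneracy.

We shall use the set

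$$S(c,\varepsilon)=\{x: x\text{ solves (1) for some cost }c'\text{ with }\|c'-c\|\le\varepsilon\},$$

which is a finite union of polytopes, and its analogue $S^R(c,\varepsilon)$ for the reduced tree. The distance between the trees is measured by $\Delta$, the Lipschitz constant of $F-F^R$ on $\mathbb R^n$. A *sampled tree* consists of $k$ independent draws from $\pi$, each with probability $1/k$.

## 3 A one-sweep scheme

Consider fixed matrices and $N\ge2$ equally likely scenarios. If a scenario is settled on a region known to contain $x^*$, we can *freeze* it: we replace it by its active piece, add that piece to a running sum and discard its data. The scheme shrinks such a region as it reads the scenarios.

Let $A=C_0L\sqrt{n\log K}$, where $C_0$ is the absolute constant of Lemma 3 below. Given $\gamma\ge3$ and $0<\delta<1/2$, put

$$r=\Big\lceil\frac{\log N}{2\log\gamma}\Big\rceil,\qquad k_t=\lceil N\gamma^{2(t-r)}\rceil,\qquad\varepsilon_t=\frac{A(2\gamma)^{r-t}}{\delta\sqrt N}.$$

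Thus $k_0=1$ and $k_r=N$. After $k_t$ scenarios have been read, the *model* is the sum of the stored functions $Q_i$ and the frozen pieces, divided by $k_t$. Write $\tilde S_t(\varepsilon)$ for the analogue of $S(c,\varepsilon)$ for the model on the current region $C$.

**Algorithm 1** One-sweep algorithm

1. Put the scenarios in uniformly random order. Store the first and set $C=X$.
2. **For** $t=0,\dots,r-1$:
   - (a) For each $a\in\mathcal A$, find $x^a\in\tilde S_t(\gamma\varepsilon_t)$ with $a^\top x^a\ge a^\top x$ for all $x\in\tilde S_t(2\varepsilon_t)$.
   - (b) Add the constraints $a^\top x\le a^\top x^a$, $a\in\mathcal A$, to $C$.
   - (c) Read scenarios $k_t+1,\dots,k_{t+1}$. Freeze those that are settled on $\{x^a:a\in\mathcal A\}$ and store the others.
3. Minimise $c^\top x$ plus the model over $C$.

Step (c) needs one subproblem solution per scenario, at the barycentre of the points $x^a$. By convexity, the scenario is settled exactly when the piece found there is active at every $x^a$. For a dual nondegenerate subproblem this is a feasibility check of the optimal basis.

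We consider two rules for step (a).

- The *tilting rule* minimises the model over $C$ with the cost $c-\gamma\varepsilon_ta/\|a\|$. This is one linear program. Theorem 8 shows that the rule is valid for large enough $\gamma$.
- The *enumeration rule* maximises $a^\top x$ over $\tilde S_t(2\varepsilon_t)$ by testing the vertices of the subdivision of $C$ induced by the stored scenarios. It is valid for $\gamma=3$ and takes polynomial time in fixed dimension.

## 4 Theoretical analysis

We first reduce a change of tree to a change of cost. Lemmas 1 and 3 are of a known type; see Ruan [12]. Some restriction on the functions, such as our bound on the number of pieces, is needed in Lemma 3 [17].

**Lemma 1.** *For every $\varepsilon\ge0$,*
$$S^R(c,\varepsilon)\subseteq S(c,\varepsilon+\Delta),\qquad S(c,\varepsilon)\subseteq S^R(c,\varepsilon+\Delta).$$

*Proof.* Let $x$ minimise $c'^\top y+F^R(y)$ over $X$. Since
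$$F(y)-F(x)\ge F^R(y)-F^R(x)-\Delta\|y-x\|,$$
it also minimises $c'^\top y+F(y)+\Delta\|y-x\|$. By the subdifferential sum rule, $x$ solves (1) for a cost within $\Delta$ of $c'$. The other inclusion is symmetric. □

For a maximum of $K$ numbered affine functions, let $g(x)$ be the slope of the first active one.

**Lemma 2.** *Take any probability distribution on such maxima, an affine subspace $E$ of dimension $p$, and $0<\eta\le1$. There is a set $E_0\subseteq E$ with*
$$|E_0|\le e(p+1)(eK^2/\eta)^p$$
*such that every $x\in E$ has an $x'\in E_0$ with $\Pr\{g(x)\ne g(x')\}\le\eta$.*

*Proof.* Draw a function with pieces $\ell_1,\dots,\ell_K$, and independently a uniform pair $j<j'$. Each $x\in E$ defines the binary variable $\mathbf 1\{\ell_{j'}(x)>\ell_j(x)\}$. This class has VC dimension at most $p$, because $p+1$ affine functions on $E$ cannot realise all binary patterns.

By Haussler's theorem [8], a class of VC dimension at most $p$ has an $L^1$ net of radius $\rho\le1$ with at most $e(p+1)(2e/\rho)^p$ members. Take $\rho=2\eta/K^2$. The $\binom K2$ comparisons determine $g(x)$, so a union bound gives the claim. □

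**Lemma 3.** *There is an absolute constant $C_0$ such that a sampled tree satisfies*
$$\mathbb E\Delta\le C_0L\sqrt{n\log K/k}=A/\sqrt k.$$
*For equally likely scenarios the same holds for sampling without replacement.*

*Proof.* The function $F-F^R$ is piecewise affine. Hence $\Delta$ is at most the largest deviation between sample mean and true mean over the functions $i\mapsto u^\top g_i(x)$, with $x\in\mathbb R^n$ and $\|u\|\le1$. These functions are bounded by $L$.

For $0<\rho\le1$, combine Lemma 2 for $\eta=\rho^2/16$ with a $\rho/2$-net of the unit ball. Under any distribution this gives an $L^2$ net of radius $L\rho$ whose size has logarithm $O(n\log(K/\rho))$. The uniform entropy bound [18, Theorem 2.14.1] yields
$$\mathbb E\Delta\le O(L/\sqrt k)\int_0^1\sqrt{n\log(K/\rho)}\,d\rho,$$
which is the first assertion.

Finally, $\Delta$ is a convex function of the vector of sample counts. The expectation of such a function does not increase when we sample without replacement [9, Theorem 4, whose proof applies to vectors]. □

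### 4.1 Results for every first-stage cost

Assume fixed matrices. Call $z$ a *surrogate* of $d\in\mathbb R^n$ if

- $a^\top z$ and $a^\top d$ have the same sign in $\{-,0,+\}$, for each $a\in\mathcal A$ and each row $a^\top$ of $B$;
- $|a^\top z|\ge1$ whenever $a\in\mathcal A$ and $a^\top d\ne0$.

A large multiple of $d$ is a surrogate, and there are finitely many sign patterns. So there is a least $\kappa<\infty$ such that every $d$ has a surrogate of norm at most $\kappa$. It depends only on $V$ and $B$. For example, if $V=\{0,e_1,\dots,e_n\}$ and $X$ is a box, replacing the coordinates of $d$ by their signed ranks gives $\kappa\le n^{3/2}$.

The following argument is in the spirit of the proximity theorems of [5]. When the slopes are the vertices of a simplex, a comparable estimate is known for the cells of semi-discrete optimal transport [1].

If $x$ solves (1), the optimality conditions give

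$$c+\sum_i\pi_i\sum_vp_{iv}v+B^\top\omega=0.\tag{2}$$

Here $p_i$ is a probability vector on the pieces of $Q_i$ active at $x$, indexed by their slopes, and $\omega\ge0$ is supported on the constraints active at $x$.

**Lemma 4.** *Let $x$ and $p$ be as in (2), let $x'$ be optimal for the cost $c'$, and let $z$ be a surrogate of $x'-x$. Then*
$$0\le\sum_{i,v}\pi_ip_{iv}\,\mathbf 1\{\text{piece }v\text{ of }Q_i\text{ is inactive at }x'\}\le(c-c')^\top z.$$

*Proof.* Put $d=x'-x$, and let $p',\omega'$ be multipliers for $x'$. Subtracting the two instances of (2) gives
$$(c-c')^\top z=\sum_i\pi_i\sum_{v,v'}p_{iv}p'_{iv'}(v'-v)^\top z+(\omega'-\omega)^\top Bz.$$

A row of $B$ active at $x'$ has nonnegative product with $d$, and a row active at $x$ has nonpositive product. The same holds with $z$ in place of $d$, so the last term is nonnegative.

If $v$ is active at $x$ and $v'$ at $x'$, then $(v'-v)^\top d\ge0$, and the inequality is strict if $v$ is inactive at $x'$. Hence $(v'-v)^\top z$ is nonnegative, and is at least $1$ in the strict case. □

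**Theorem 5.** *Assume fixed matrices. For every tree, every cost and every $\varepsilon\ge0$,*
$$m(S(c,\varepsilon))\le K^2\kappa\varepsilon.$$
*For every reduced tree and all optimal $\hat x,x^*$ we have $m(\hat x,x^*)\le\kappa\Delta$. In particular, a sampled tree satisfies*
$$\mathbb E\,\sup_c\,m(\hat x,x^*)\le C_0\kappa L\sqrt{n\log K/k}.$$

*Proof.* Fix an optimal $x^*$ and multipliers $p$ for it. By Lemma 4, the sum in that lemma is at most $\kappa\varepsilon$ for each $x'\in S(c,\varepsilon)$.

For $a\in\mathcal A$, let $x^a$ maximise $a^\top x$ over $S(c,\varepsilon)$. If scenario $i$ is unsettled on this set, each of its pieces $v$ is exceeded somewhere in the set by another piece $v'$. Then $v$ is inactive at $x^{v'-v}$. Summing the estimate over the fewer than $K^2$ points $x^a$ proves the first claim.

By Lemma 1, $\hat x\in S(c,\Delta)$. In a misidentified scenario every piece with $p_{iv}>0$ is inactive at $\hat x$, which proves the second claim. The third follows from Lemma 3, since $\Delta$ does not depend on $c$. □

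### 4.2 Results for perturbed first-stage costs

We now let all second-stage data vary with the scenario and perturb the cost, as in smoothed analysis [16]. The idea is that the gradients of $F$ along a hyperplane can be covered by $O(\varepsilon^{1-n})$ balls of radius $\varepsilon$, however the data are scaled. These balls have total volume $O(\varepsilon)$.

**Theorem 6.** *Let $c\sim\mathcal N(\bar c,\sigma^2I)$, where $\bar c$ is arbitrary and $0<\sigma\le L$. For every tree and every $\varepsilon\ge0$,*
$$\mathbb E\,m(S(c,\varepsilon))\le\varphi\Big(\frac{17K^2L}{\sigma}\Big)^n\frac{\varepsilon}{L}.$$
*Hence a tree sampled independently of $c$ satisfies*
$$\mathbb E\,m(\hat x,x^*)\le C_0\varphi\Big(\frac{17K^2L}{\sigma}\Big)^n\sqrt{\frac{n\log K}{k}}.$$

*Proof.* We may assume $0<\varepsilon\le\sigma$: the bound exceeds one for larger $\varepsilon$, and the case $\varepsilon=0$ follows by monotonicity.

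Say that a hyperplane *splits* a set if the set has points strictly on both sides. If none of the hyperplanes on which two pieces of $Q_i$ agree splits $S(c,\varepsilon)$, the pieces are totally ordered on this set and scenario $i$ is settled. There are fewer than $K^2/2$ such hyperplanes. It therefore suffices to prove, for each fixed hyperplane $H$, that

$$\Pr\{H\text{ splits }S(c,\varepsilon)\}\le9\varphi\,\frac{\varepsilon}{\sigma}\Big(\frac{17K^2L}{\sigma}\Big)^{n-1}.\tag{3}$$

We first remove ties by smoothing. Put $F_\rho(x)=\mathbb E F(x+\rho\theta)$, with $\theta$ uniform on the unit ball, and let $S_\rho$ denote the corresponding solution sets. The function $F_\rho$ is convex and differentiable, with
$$|F_\rho-F|\le L\rho,\qquad\nabla F_\rho(x)=\sum_i\pi_i\,\mathbb E g_i(x+\rho\theta).$$
Choose a hyperplane $H_\rho$ parallel to $H$, within distance $\rho$ of it, that contains no vertex of $X$.

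Suppose that $H$ splits $S(c,\varepsilon)$, with witnesses $x^\pm$ optimal for costs $c^\pm$. They are $2L\rho$-optimal for the smoothed problems. By the Brøndsted–Rockafellar theorem [2], moving each point and its cost by at most $\sqrt{2L\rho}$ makes it exactly optimal. Thus $H_\rho$ splits $S_\rho(c,2\varepsilon)$ for all small $\rho$.

The set $S_\rho(c,2\varepsilon)$ is connected, being the image of a ball under an upper semicontinuous map with nonempty compact convex values. It therefore meets $H_\rho$. By Fatou's lemma, it is enough to bound the probability of this last event uniformly in $\rho$.

Let $x\in H_\rho\cap S_\rho(c,2\varepsilon)$ lie in the relative interior of a face $\Phi$ of $X$, of dimension $f$. By the choice of $H_\rho$, we have $f\ge1$, and $E=H_\rho\cap\operatorname{aff}\Phi$ has dimension $f-1$. If $P$ is the orthogonal projection onto the direction space of $\Phi$, optimality gives
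$$\|P(c+\nabla F_\rho(x))\|\le2\varepsilon.$$

Apply Lemma 2 on $E$ to the random function $Q_i(\cdot+\rho\theta)$, with $\eta=\varepsilon/(2L)$. The resulting net does not depend on $c$ and has at most $ef(2eK^2L/\varepsilon)^{f-1}$ points. One of them, $x'$, satisfies $\|\nabla F_\rho(x)-\nabla F_\rho(x')\|\le\varepsilon$, and hence
$$\|P(c+\nabla F_\rho(x'))\|\le3\varepsilon.$$

For fixed $x'$, bounding the Gaussian density by its maximum shows that this has probability at most
$$\frac{(3\varepsilon/\sigma)^f}{2^{f/2}\Gamma(f/2+1)}\le\frac1f\Big(\frac{3\varepsilon}{\sigma}\Big)^f.$$
The face $\Phi$ therefore contributes at most $3e(\varepsilon/\sigma)(6eK^2L/\sigma)^{f-1}$. Summing over the faces proves (3).

For the last assertion, Lemma 1 gives $m(\hat x,x^*)\le m(S(c,\Delta))$. Condition on the sample and apply Lemma 3. □

### 4.3 Results for simple recourse

For simple recourse the exponential constant can be avoided if the cost ranges over all its admissible values. After scaling the rows and moving linear terms into $c$, we have
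$$Q_i(x)=\sum_{j=1}^{l}(a_j^\top x-h_{ij})_+.$$
Here we take $X=\mathbb R^n$ and assume that the $a_j$ are nonzero and span $\mathbb R^n$. First-stage constraints with linear penalties can be included as deterministic rows.

Problem (1) has a solution exactly when $-c$ lies in the zonotope $Z=\sum_j[0,a_j]$, and the solution is unique for almost all such $c$. We recall from [14] that

$$\operatorname{vol}Z=\sum_{|J|=n}|\det(a_j)_{j\in J}|.\tag{4}$$

Let $D$ be the largest difference between the probabilities that the two trees assign to an event $\{h_{\cdot j}\in I\}$, over all rows $j$ and intervals $I$. Let $m_j$ be the probability of the scenarios in which $a_j^\top x-h_{ij}$ has strictly opposite signs at $\hat x$ and $x^*$.

**Theorem 7.** *If $-c$ is uniform on $Z$, every fixed hyperplane strictly separates $\hat x$ from $x^*$ with probability at most $nD$. Hence $\mathbb E m_j\le nD$ for every row $j$. The factor $n$ cannot be reduced.*

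*Proof.* Consider the arrangement of the hyperplanes $a_j^\top x=h_{ij}$ of both trees. By a small translation and Fatou's lemma, we may assume that the given hyperplane $H$ contains none of its vertices.

Let $F_j$ use the reduced marginal distributions in rows $1,\dots,j$ and the complete ones in the other rows. For almost every $c$, each $c^\top x+F_j(x)$ has a unique minimiser $x_j$, which is a vertex. If $H$ separates $x_0=x^*$ from $x_l=\hat x$, it separates some pair $x_{j-1},x_j$.

We have $F_j(x)-F_{j-1}(x)=\psi(a_j^\top x)$, where $\psi'$ is a difference of two distribution functions. Thus $\psi'$ takes values in a closed interval $I\ni0$ of length at most $D$, and
$$\psi(s')-\psi(s)\le\max_{t\in I}t(s'-s).$$
As in Lemma 1, $x_j$ minimises $(c+ta_j)^\top x+F_{j-1}(x)$ for some $t\in I$.

As the parameter moves from $0$ to $t$, the solution set of this parametric linear program is piecewise constant, and at a breakpoint it contains the adjacent solution sets. Their union is connected and so meets $H$. Consequently

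$$-c\in\bigcup_{x\in H}\big(\partial F_{j-1}(x)+Ia_j\big).\tag{5}$$

There are finitely many distinct sets in this union. Each $\partial F_{j-1}(x)$ is a translate of a zonotope with one generator for each hyperplane through $x$, namely its row vector times its probability. Since $x$ is not a vertex, these generators do not span $\mathbb R^n$. By (4), the volume of the corresponding set in (5) is at most $D$ times the sum of the absolute determinants formed by $a_j$ and $n-1$ of the generators.

Any $n-1$ hyperplanes with independent normals meet in a line. This line contains a vertex, so it meets $H$ at most once, and each determinant is counted at most once. The probabilities in each row sum to one, so the union in (5) has volume at most
$$D\sum_{J\ni j}|\det(a_{j'})_{j'\in J}|.$$
Summing over $j$ gives $nD\operatorname{vol}Z$. Averaging over the hyperplanes of one row gives the bound on $m_j$.

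For sharpness take $a_j=e_j$ for $j\le n$. Let $h=(1,\dots,1)$ with probability $D$ and $h=0$ otherwise, and keep only $h=0$ in the reduced tree. The hyperplane $\sum_jx_j=1/2$ separates the solutions with probability $1-(1-D)^n$. Add the deterministic row $\eta(\sum_jx_j-1/2)_+$ and let $\eta\to0$. Then $\mathbb E m_{n+1}\to1-(1-D)^n$, which is asymptotic to $nD$ as $D\to0$. □

In particular, take $k$ equally likely artificial scenarios whose coordinates run through the marginal quantiles of orders $1/k,\dots,1$. Then $D\le1/k$, so the expected error in each row is at most $n/k$.

### 4.4 Results for the one-sweep scheme

**Theorem 8.** *Assume fixed matrices and $N\ge2$ equally likely scenarios. Consider either of the following cases.*

*(i) The cost is arbitrary, the tilting rule is used with $\gamma=3+4\kappa L$, and $M=K^2\kappa$.*

*(ii) The cost is random as in Theorem 6, the enumeration rule is used with $\gamma=3$, and $M=\varphi(17K^2L/\sigma)^n/L$.*

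*With probability at least $1-2\delta$ over the order (and, in case (ii), the cost), Algorithm 1 returns an exact solution of (1) and stores at most*
$$1+6\gamma^3MA\sqrt N/\delta^2$$
*scenarios. In case (i) it solves at most $K^2r+1$ linear programs on the stored scenarios.*

*Proof.* We first justify the tilting rule. Lemma 4 applies to the model on $C$, since a frozen scenario has a single piece with slope in $V$ and the added constraints have normals in $\mathcal A$. Suppose some $x\in\tilde S_t(2\varepsilon_t)$ had $a^\top x>a^\top x^a$. Take a surrogate $z$ of $x-x^a$ with $\|z\|\le\kappa$, so that $a^\top z\ge1$. The lemma would give
$$0\le2\varepsilon_t\kappa-\gamma\varepsilon_t/\|a\|\le\varepsilon_t\big(2\kappa-\gamma/(2L)\big)<0,$$
a contradiction.

Next, a frozen piece $v$ is active on all of $C$. Indeed, the excess of another piece $v'$ over it has gradient $a=v'-v$ and is nonpositive at $x^a$, hence on $C$. The region only shrinks, so on $C$ the model always equals the average of the recourse functions read so far.

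Let $\Delta_t$ and $S_t(\varepsilon)$ be the distance $\Delta$ and the set $S^R(c,\varepsilon)$ for the tree formed by the first $k_t$ scenarios. Lemma 3 gives $\mathbb E\Delta_t\le\delta2^{t-r}\varepsilon_t$. By Markov's inequality, with probability at least $1-\delta$ we have $\Delta_t\le\varepsilon_t$ for all $t<r$. Assume this event.

We claim that $S(c,\varepsilon_t)\subseteq C$ after round $t$. By Lemma 1,

$$S_t(\gamma\varepsilon_t)\subseteq S(c,(\gamma+1)\varepsilon_t).\tag{6}$$

At the start of round $t$ the right-hand side lies in $C$. This is trivial for $t=0$, and otherwise follows from the induction hypothesis and $\varepsilon_{t-1}=2\gamma\varepsilon_t$. Hence $\tilde S_t(\varepsilon)=S_t(\varepsilon)$ for all $\varepsilon\le\gamma\varepsilon_t$. The new region contains $S_t(2\varepsilon_t)$, which contains $S(c,\varepsilon_t)$ by Lemma 1. This proves the claim.

At the end, $C$ contains all solutions of (1) and the model equals $F$ on $C$. The output is therefore optimal.

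By (6), a scenario stored in round $t$ is unsettled on $S(c,(\gamma+1)\varepsilon_t)$. The set of such scenarios does not depend on the order. Let $Y_t$ count its members among the first $k_{t+1}$. Theorem 5 or Theorem 6, together with $k_{t+1}\le2N\gamma^{2(t+1-r)}$, gives the unconditional bound
$$\sum_t\mathbb EY_t\le\sum_tk_{t+1}M(\gamma+1)\varepsilon_t\le\frac{2\gamma^2(\gamma+1)MA\sqrt N}{\delta}\sum_{j\ge1}\Big(\frac2\gamma\Big)^j\le\frac{6\gamma^3MA\sqrt N}{\delta}.$$
A second application of Markov's inequality completes the proof. □

For comparison, even for the median, one-pass comparison algorithms with small failure probability need storage of order $\sqrt N$ on randomly ordered input [10].

## 5 Examples and lower bounds

We first show that the Wasserstein distance does not control active sets. Take the newsvendor problem $Q_i(x)=(h_i-x)_+$ on a large interval, with $c=1/(2N)$. Its $N$ equally likely scenarios are $1,\dots,N-k+1$ and the outliers $-jN^2$, $j=1,\dots,k-1$.

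Omitting an outlier, or the whole cluster, incurs transport cost at least $N$. The best $k$ scenarios in the Wasserstein distance are therefore the outliers and one median of the cluster. Then $\hat x$ is this median and $x^*=N-k+1$, so
$$m(\hat x,x^*)\ge\frac{N-k-3}{2N}.$$
Rescaling the $h_i$ makes the Wasserstein distance arbitrarily small without changing this value. Here $\kappa=L=1$, so a sampled tree has expected error $O(k^{-1/2})$.

The next result shows that both exponents in Theorem 6 are optimal.

**Theorem 9.** *For every $n$ there is an $\alpha_n>0$ with the following property. Given $k\ge1$ and $0<\sigma\le L$, there are a box $X$, a vector $\bar c$, fixed matrices with $K\le3n$ and slopes of norm at most $L$, and two trees. If $c\sim\mathcal N(\bar c,\sigma^2I)$, every rule that computes $\hat x\in X$ from $c$ and $k$ independent draws of the right-hand side satisfies, on one of the two trees,*
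$$\mathbb E\,m(\hat x,x^*)\ge\alpha_n\min\{1,(L/\sigma)^nk^{-1/2}\}.$$

*Proof.* Scale the costs so that $L=2$, and put
$$R=2\lceil1/\sigma\rceil,\qquad s=\frac1{6nR},\qquad\varepsilon=\min\Big\{\frac{s}{2R^{n-1}},\frac1{12\sqrt k}\Big\}.$$
Then $2/\sigma\le R\le6/\sigma$. Divide $[0,1]$ into $R$ equal intervals, and let $\chi$ be $+1,-1,+1,\dots$ on them. The sawtooth $\tau(u)=R\int_0^u\chi$ has slopes $\pm R$ and values in $[0,1]$.

For small $\eta>0$ let $X=\prod_t[0,\eta^{2t}]$, and write $u_t=x_t/\eta^{2t}$. Tree $\vartheta\in\{0,1\}$ has the following scenarios, where $b$ is uniform on a fine grid in $[0,1]$.

| Recourse function on $X$ | Total probability |
|---|---|
| $(x_t-\eta^{2t}b)_+$ | $3s$ for each $t\le n$ |
| $(x_{t+1}+\chi(b)\eta(x_t-\eta^{2t}b))_+$ | $Rs$ for each $t<n$ |
| $\eta(x_n-\eta^{2n}b)_+$ | $1/4$ |
| $x_1$ | $1/6+\vartheta\varepsilon$ |
| $0$ | the remainder, at least $1/6-\vartheta\varepsilon$ |

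There are $3n$ slopes, counting zero. On $X$ all these functions have the form
$$\min\{y_0:\ y_0-y_v=v^\top x+h_v\ \ (v\in V\setminus\{0\}),\ y\ge0\},$$
with $h_v$ very negative for unused slopes. So the matrices are fixed and the recourse is complete.

The argument in the second row equals $\eta^{2t+1}(\eta u_{t+1}+\chi(b)(u_t-b))$. As $\eta$ and the grid spacing tend to zero, the subgradients of the expectation of the tabulated functions therefore converge, uniformly in $u$, to
$$G_1=3su_1+\tfrac16+\vartheta\varepsilon,\qquad G_{t+1}=3su_{t+1}+\tfrac12Rs+s\tau(u_t).$$

Write $c_1=-sw_1-1/6$, and $c_t=-sw_t-Rs/2$ for $t>1$. Let $\bar c$ correspond to $w=(2,\dots,2)$. Since $1/(36n)\le s/\sigma\le1/(12n)$, the density of $w$ on $[1,3]^n$ is bounded below in terms of $n$ alone. At the price of a factor depending on $n$, we may take $w$ uniform on this cube.

Optimality on a box involves only the signs of the components of a subgradient, so these conditions pass to the limit in the coordinates $u$. The limiting system is triangular, with $G_t$ strictly increasing in $u_t$. The optimal $u$ therefore converges to its unique solution
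$$u^\vartheta_1=\frac{w_1-\vartheta\varepsilon/s}{3},\qquad u^\vartheta_{t+1}=\frac{w_{t+1}-\tau(u^\vartheta_t)}{3}.$$

Put $d_t=|u^0_t-u^1_t|$. Then $d_1=\varepsilon/(3s)$ and $d_{t+1}\le(R/3)d_t$, with equality unless a breakpoint of $\tau$ lies between $u^0_t$ and $u^1_t$. Given $w_1,\dots,w_{t-1}$, this happens with probability at most $\frac32Rd_t$. The total over $t<n$ is at most $R^{n-1}\varepsilon/s\le1/2$. Hence

$$\mathbb Ed_n\ge\frac12\Big(\frac R3\Big)^{n-1}\frac{\varepsilon}{3s}\ge\alpha_n'\min\{1,\sigma^{-n}k^{-1/2}\}\tag{7}$$

for some $\alpha_n'>0$. By dominated convergence we can fix $\eta$ and the grid so that the actual solutions, which are unique for almost every $c$, satisfy (7) with $\alpha_n'/2$. From now on $u^\vartheta$ and $d_n$ refer to these solutions.

The $\chi^2$-divergence of tree 1 from tree 0 is at most $12\varepsilon^2$. The laws of the two samples thus have Kullback–Leibler divergence at most $12k\varepsilon^2\le1/12$, and total variation distance below $1/2$. For each $c$, the triangle inequality on the common part of these laws gives
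$$\tfrac12\sum_\vartheta\mathbb E_\vartheta|\hat u_n-u_n^\vartheta|\ge d_n/4.$$

Every scenario in the third row with $b$ strictly between $\hat u_n$ and $u_n^\vartheta$ is misidentified. These scenarios have probability $|\hat u_n-u_n^\vartheta|/4$, up to the grid spacing, which we may take as small as we like. Averaging over $c$ and using (7) proves the theorem. □

Letting $\sigma\to0$ shows that $\kappa L$ in Theorem 5 cannot be replaced by any function of the dimensions alone.

## 6 Conclusions and future research

Under complete recourse and with a bounded first-stage region, a sampled tree identifies the active sets of all but an expected proportion $O(k^{-1/2})$ of the scenarios, whatever their distribution. This holds for every cost when the matrices are fixed, and without condition numbers when the cost is perturbed. For fixed matrices and equal probabilities, the doubtful scenarios can be recognised during the sweep, so the complete problem never has to be formed.

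The general constants are large: $K$ can be exponential in the size of the second stage, and Theorem 9 rules out any improvement of the power $\sigma^{-n}$. We have made no numerical tests. Our analysis concerns exact solutions, and gives no iteration bound for an interior point method started at a positive barrier parameter. It remains open whether the polynomial constant of Theorem 7 extends to the sets $S(c,\varepsilon)$, and whether the one-sweep scheme has a counterpart that reduces every stage of a multi-stage tree.
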